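# Decentralized PL Optimization With Communication Noise Needs Neither Lipschitz Gradients nor Differentiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $m$ nodes minimizes a Polyak-Łojasiewicz (PL) function over noisy links. On a single machine, the only smoothness this task requires is a quadratic upper bound, which is also the assumption stated by Mukherjee and Chakraborty (2025). Their proof, however, uses Lipschitz gradients, a strictly stronger property for non-convex functions. We ask whether the upper bound alone suffices in a network. For differentiable objectives it does: noisy consensus with gradient skipping needs $O(1/(m\epsilon))$ stochastic gradients per node and $O(1/\epsilon^2)$ rounds. The speedup by a factor $m$ in the rounds is lost, and no tuning with a fixed step-size ratio recovers it. The upper bound also permits kinks and disconnected sets of minimizers. On such problems a noiseless network can deadlock, but we prove that arbitrarily weak non-degenerate link noise restores both orders in $\epsilon$, with any prescribed probability. Finally, synchronized skipping reduces the rounds to $\tilde O(1/\epsilon)$ on the same class, while keeping $O(1/\epsilon)$ gradient computations.**

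***Index Terms*—Decentralized optimization, communication noise, PL condition, one-sided smoothness, non-smooth optimization.**

## I. Introduction

We study the minimization of $f=(1/m)\sum_{i=1}^m f_i$ by $m$ nodes, each of which samples gradients of its own $f_i$ and sends its current estimate to its neighbours over noisy links. For strongly convex costs, the *Noisy Consensus + Stochastic Gradient Descent (SGD)* framework has an $O(1/\epsilon^2)$ guarantee (see [3]). Mukherjee and Chakraborty introduced random skipping of the gradient step in [2]. Under the PL condition, they obtained $O(\log(1/\epsilon)/(m\epsilon))$ gradient computations per node and $O(\log^2(1/\epsilon)/(m\epsilon^2))$ rounds [1]. Gradient tracking attains $O(1/\epsilon)$ rounds under strong convexity [4], and decentralized PL problems with exact or quantized messages are treated in [5], [6], [7]. All these analyses use Lipschitz gradients.

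The smoothness assumption written in [1] is weaker. It asks only for a quadratic *upper* bound on each $f_i$, from which Lipschitz continuity of $\nabla f_i$ is then inferred. This inference is valid for convex functions but not for PL functions. For example, $x^2/2-(2/3)\max\{x-1,0\}^{3/2}$ is PL and has the upper bound, but its derivative is not Lipschitz.

The upper bound does not even force differentiability. It holds for any minimum of finitely many functions with Lipschitz gradients, such as a clustering loss. Both it and the PL condition hold for the squared distance to an arbitrary closed set (see [8]). By contrast, the minimizers of a $C^\infty$ PL function form a contractible manifold, which is a single point if it is bounded [9].

The usual PL analysis of SGD [10] uses only the upper bound, so it covers this larger class. In a noisy network, however, the nodes evaluate their gradients at different points, and without Lipschitz continuity the average of these gradients can be far from the true gradient. This raises the question of whether the assumption that suffices for one machine also suffices for the network. We give three answers.

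1. For differentiable $f$, the algorithm of [1], with decaying steps, needs $O(1/(m\epsilon))$ gradients per node and $O(1/\epsilon^2)$ rounds (Theorem 1). The gradient count has the optimal order in $m$ and $\epsilon$ [11]. The missing factor $1/m$ in the rounds is a real loss (Proposition 1).
2. If $f$ has kinks, a noiseless network can stall at a local maximum (Proposition 2). With non-degenerate link noise, the same algorithm regains the orders $O(1/\epsilon)$ and $O(1/\epsilon^2)$ in probability (Theorem 2).
3. In both cases, synchronized skipping needs only $\tilde O(1/\epsilon)$ rounds (Theorem 3). This improves the exponent in [1] and matches the strongly convex order of [4] up to logarithms.

To our knowledge, these are the first rates for this function class over noisy links.

Our Lyapunov function is the sup-convolution of Lasry and Lions [12]. Its use mirrors that of the Moreau envelope for weakly convex problems in [13] and, in networks, [14], where the conclusion is approximate stationarity. Stationarity is insufficient here, because a kink can be stationary without being optimal. We treat disagreement as an inexact oracle in the spirit of [15]. Noise, including quantization noise, is known to help at saddle points of smooth functions [16], [17], and the use of many consensus rounds per gradient step comes from work such as [18], [6]. The new ingredients are a growth bound for the local gradients (Lemma 1) and an exact direction of negative curvature wherever the PL inequality fails badly for the sup-convolution (Lemma 2).

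*Notation.* For $X=[x_1,\dots,x_m]$ we write $\bar x=\frac1m\sum_i x_i$, $\|X\|_m^2=\frac1m\sum_i\|x_i\|^2$ and $D=\|X-\bar x\mathbf 1^T\|_m$. The letter $C$ denotes absolute constants. The letter $M$ denotes positive constants that may depend on the problem and on the tuning constants, but not on time, the horizon $K$ or $\epsilon$. Both may change from line to line. The symbol $\tilde O$ hides powers of $\log(1/\epsilon)$.

## II. Problem Description and Algorithm Overview

*Assumption 1:* For each $i$ there is a measurable map $\nabla f_i:\mathbb R^d\to\mathbb R^d$ such that, for all $x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

This map equals the gradient wherever the gradient exists. We put $\nabla f=\frac1m\sum_i\nabla f_i$.

*Assumption 2:* The function $f$ attains its minimum $f^*$ on a non-empty set $\mathcal S^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. Here $0<\mu\le L$, and $\kappa=L/\mu$.

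Averaging (1) and minimizing over $y$ gives $\|\nabla f\|^2\le2L(f-f^*)$. In particular, $\nabla f=0$ on $\mathcal S^*$.

*Assumption 3:* For some $\sigma_*>0$, we have $\frac1m\sum_i\|\nabla f_i(p)\|^2\le\sigma_*^2$ for all $p\in\mathcal S^*$.

*Assumption 4:* The weight matrix $W$ of the graph is symmetric and doubly stochastic, with $\lambda:=1-\|W-\mathbf 1\mathbf 1^T/m\|>0$.

Node $i$ receives $x_j(t)+n_{ji}(t)$ from each neighbour $j$. Let $n_i(t)=\sum_{j\ne i}W_{ij}n_{ji}(t)$, let $\bar n(t)$ be its network average, and let $E_t$ denote expectation given the past.

*Assumption 5:* Given the past, each stochastic gradient $g_i(x)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_g^2$, and each $n_{ji}(t)$ has mean zero and variance at most $\sigma_c^2$, where $\sigma_c>0$. The gradient samples, the skipping coins and the vectors $n_i(t)$ are conditionally independent.

The last assumption is needed only when $f$ is not differentiable.

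*Assumption 6:* Given the past, $\bar n(t)$ has a fixed distribution with non-singular covariance.

It holds for independent, stationary channel or privacy noise as soon as one link carries noise of full rank.

**Algorithm 1 (the update of [1], with decaying steps).** Start from $x_i(t_0)=0$. For $t=t_0,\dots,K-1$, node $i$ draws $\chi_i(t)\sim\mathrm{Bernoulli}(\theta)$, samples a gradient only if $\chi_i(t)=1$, and sets
$$x_i(t+1)=x_i(t)-\frac{\eta_t\chi_i(t)}{\theta}g_i(x_i(t))+c_t\sum_{j\ne i}W_{ij}\big(x_j(t)+n_{ji}(t)-x_i(t)\big).\tag{2}$$

For arbitrary constants $a,b>0$, we use
$$t_0=\lceil\sqrt K\log K\rceil,\quad \eta_t=\frac{16}{\mu t},\quad c_t=\frac{\eta_t}{\alpha},\quad \alpha=aK^{-1/4},\quad bK^{-1/2}\le\theta\le1.\tag{3}$$

**Algorithm 2 (synchronized skipping).** Put $\Lambda=\log(1/\epsilon)$, $\eta=\Lambda^{-4}$ and $\epsilon_k=(1-\mu\eta/16)^k$. Let $J$ be the first index with $\epsilon_J\le\epsilon$. Start from $x_i=0$. In phase $k=0,\dots,J-1$, each node does the following.

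1. It takes one gradient step of size $\eta$, using the mean of $\lceil\eta/\epsilon_k\rceil$ samples.
2. It runs $T_k=\lceil\Lambda^2/(\eta\epsilon_k)\rceil$ rounds of (2) without the gradient term, with consensus step $\Lambda/(\lambda T_k)$.

As in [1], we measure both suboptimality and disagreement at the final iterate:
$$\mathcal E=\frac1m\sum_i\big(f(x_i)-f^*\big)+LD^2\le f(\bar x)-f^*+\tfrac32LD^2.\tag{4}$$
The inequality follows from (1).

## III. Convergence Analysis

Write $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_m(x_m)]$ and $\bar g=\frac1m\sum_i\nabla f_i(x_i)$. Our first result concerns differentiable objectives.

*Theorem 1:* Let Assumptions 1–5 hold and let $f$ be differentiable. For sufficiently large $K$, Algorithm 1 with (3) satisfies $E[\mathcal E]\le CQ$, where
$$Q=\frac{\kappa}{\mu mK}\left(\frac{\sigma_g^2+\sigma_*^2}{\theta}+\frac{\sigma_c^2}{\alpha^2}\right)+\frac{m\kappa^3L\alpha^2\sigma_*^2}{\lambda^2}.\tag{5}$$
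Each node computes at most $\theta K$ gradients in expectation.

Note that $Q=\Theta(K^{-1/2})$. The proof rests on three lemmas, which hold under Assumptions 1–2 and also cover non-differentiable $f$.

By (1), the function $\frac L2\|\cdot\|^2-f$ is convex, so $f$ is continuous. The standard quadratic growth bound [10] remains valid:
$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,\mathcal S^*)^2.\tag{6}$$
Indeed, for $h<1/L$, the step $x^+=x-h\nabla f(x)$ lowers $\sqrt{f-f^*}$ by at least $(1-Lh/2)\sqrt{\mu/2}\,\|x^+-x\|$. Repeated steps therefore converge, and their limit is a minimizer because $f-f^*$ decays geometrically. Summing and letting $h\to0$ gives (6).

*Lemma 1:* Let $p\in\mathcal S^*$ be nearest to $\bar x$, and let $r=\|\bar x-p\|$. Then
$$\|\nabla F(X)-\nabla F(p\mathbf 1^T)\|_m\le9\sqrt m\,L\,(r+4\sqrt m\,D).\tag{7}$$
Moreover, with $\Delta=18\sqrt m\,LrD+37mLD^2$, every $z$ satisfies
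$$f(z)\le f(\bar x)+\langle\bar g,z-\bar x\rangle+\tfrac L2\|z-\bar x\|^2+\Delta.\tag{8}$$

*Proof:* Define
$$\phi_i(y)=f_i(p)+\langle\nabla f_i(p),y-p\rangle+\tfrac L2\|y-p\|^2-f_i(y),$$
$$v_i=\nabla f_i(p)+L(x_i-p)-\nabla f_i(x_i).$$
Inequality (1) at $p$ gives $\phi_i\ge0$. At $x_i$, it gives $\phi_i(y)\ge\phi_i(x_i)+\langle v_i,y-x_i\rangle$. Since $f\ge f^*$ and $\nabla f(p)=0$, every set $I$ of nodes satisfies
$$\sum_{i\in I}\langle v_i,y-x_i\rangle\le\sum_{i=1}^m\phi_i(y)\le\tfrac{mL}2\|y-p\|^2.$$

Let $N^2=\sum_i\|v_i\|^2$. A uniformly random $I$ has $E\|\sum_{I}v_i\|^2\ge N^2/4$, so some $I$ has $\|\sum_Iv_i\|\ge N/2$. Choose $y-\bar x$ in the direction of this sum, with length $\rho=r+4\sqrt mD$. The left side is then at least $N\rho/2-N\sqrt mD\ge N\rho/4$, and the right side is at most $2mL\rho^2$. Hence $N\le8mL\rho$, which is also true when $\rho=0$. Together with $\|X-p\mathbf 1^T\|_m\le\rho$, this gives (7).

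For (8), average the bounds (1) on $f_i(z)$ taken at $x_i$, and then bound $f_i(x_i)$ by (1) at $\bar x$. This yields (8) with $\Delta$ replaced by
$$\|\nabla F(X)-\nabla F(\bar x\mathbf 1^T)\|_m\,D+LD^2.$$
Applying (7) to both $X$ and $\bar x\mathbf 1^T$ bounds this quantity by $\Delta$. ■

For $0<\gamma\le1/(2L)$, define the sup-convolution
$$u_\gamma(x)=\max_z\Big\{f(z)-f^*-\frac{\|z-x\|^2}{2\gamma}\Big\}.$$
Let $\partial f(z)$ be the set of vectors that can replace $\nabla f(z)$ in the upper bound (1) for $f$. It equals $Lz$ minus the subdifferential of $\frac L2\|\cdot\|^2-f$ at $z$. The maximand is strongly concave, and its maximizer $\hat x$ is characterized by
$$w:=(\hat x-x)/\gamma\in\partial f(\hat x).\tag{9}$$

*Lemma 2:* We have $f-f^*\le u_\gamma\le2(f-f^*)$, and for all $\xi$,
$$u_\gamma(x+\xi)\le u_\gamma(x)+\langle w,\xi\rangle+L\|\xi\|^2.\tag{10}$$
If $\|w\|^2<\mu u_\gamma(x)/2$, then there is a unit vector $e$ such that, for all $\xi$,
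$$u_\gamma(x+\xi)\le u_\gamma(x)+\langle w,\xi\rangle+L\|\xi\|^2-\frac{\min\{\langle e,\xi\rangle^2,\ell^2\}}{2\gamma},\qquad \ell^2=\frac{\gamma^2\mu u_\gamma(x)}{2(d+1)^2}.\tag{11}$$

*Proof:* Taking $z=x$ gives the lower bound on $u_\gamma$. By (1), $u_\gamma\le f-f^*+\|\nabla f\|^2/(2L)$, which gives the upper bound.

By (9), the maximand for $x+\xi$ at $z=\hat x+y$ is at most
$$u_\gamma(x)+\langle w,\xi\rangle+\tfrac L2\|y\|^2-\tfrac1{2\gamma}\|y-\xi\|^2.$$
Since $\frac L2\|y\|^2\le L\|\xi\|^2+L\|y-\xi\|^2$, we obtain (10).

For (11), we use [19, Th. 25.6]: the subdifferential of a finite convex function at a point is the convex hull of the limits of its gradients at differentiability points approaching that point. By Carathéodory's theorem, $w$ is thus a convex combination of $d+1$ limits of gradients of $f$ at $\hat x$. One of them, $w_0$, has weight at least $1/(d+1)$. Assumption 2 gives
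$$\|w_0\|^2\ge2\mu(f(\hat x)-f^*)\ge2\mu u_\gamma(x),$$
and so $\|w_0-w\|\ge\sqrt{\mu u_\gamma(x)/2}$.

For $|\tau|\le1/(d+1)$, the vector $w+\tau(w_0-w)$ is still a convex combination of the same limits. Let $e$ be the direction of $w_0-w$. Then $w-he/\gamma\in\partial f(\hat x)$ for $|h|\le\ell$. By (9), the points $x+he$ all have the same maximizer $\hat x$, and therefore
$$u_\gamma(x+he)=u_\gamma(x)+h\langle w,e\rangle-h^2/(2\gamma).$$
Applying (10) at $x+he$ gives
$$u_\gamma(x+\xi)\le u_\gamma(x)+\langle w,\xi\rangle+L\|\xi-he\|^2+\frac{h^2-2h\langle e,\xi\rangle}{2\gamma}.$$
Take $h$ to be the projection of $\langle e,\xi\rangle$ onto $[-\ell,\ell]$. Then $h\langle e,\xi\rangle\ge h^2$ and $\|\xi-he\|\le\|\xi\|$, which proves (11). ■

Thus, wherever its slope is too small, $u_\gamma$ has curvature $-1/\gamma$ in some direction, and noise in that direction lowers it on average. To quantify this under Assumption 6, define
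$$\nu=\inf_{T\ge1,\ \|e\|=1,\ z\in\mathbb R}E\min\Big\{\Big(z+T^{-1/2}\sum_{j=1}^T\langle e,\bar n_j\rangle\Big)^2,1\Big\},$$
where the $\bar n_j$ are independent copies of $\bar n(t)$.

This constant is positive. For fixed $T$, the expectation is positive, is continuous in $(e,z)$, and tends to 1 as $|z|\to\infty$, uniformly in $e$. The same is true of its Gaussian limit as $T\to\infty$. Convergence to that limit is uniform in $(e,z)$, because the integrands are uniformly bounded and uniformly Lipschitz.

*Lemma 3:* Fix $X$ and $\eta>0$, and let $\xi$ be a random vector with mean $-\eta\bar g$. Put $u=u_\gamma(\bar x)$ and $B_\gamma=6000m\kappa^2/\gamma^2$, and let $w$ be given by (9) at $\bar x$. Then
$$E\,u_\gamma(\bar x+\xi)\le\Big(1+\frac{\mu\eta}{32}\Big)u-\frac\eta8\|w\|^2+\eta B_\gamma D^2+LE\|\xi\|^2-\Gamma\tag{12}$$
holds with each of the following values of $\Gamma$.

(i) $\Gamma=0$, always.

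(ii) $\Gamma=\frac3{16}\mu\eta u$, if $f$ is differentiable.

(iii) $\Gamma=\frac3{16}\mu\eta u-(d+1)^2\eta s^2/\gamma^2$, if Assumption 6 holds, $\xi$ is the sum of $c\sum_{j=1}^T\bar n_j$ and an independent vector, and $\mu\eta u\le2\nu s^2/\gamma$, where $s^2=c^2T$.

*Proof:* By (9) and (8), respectively,
$$f(\bar x)\le f(\hat x)-\gamma\|w\|^2+\tfrac L2\gamma^2\|w\|^2,$$
$$f(\hat x)\le f(\bar x)+\gamma\langle\bar g,w\rangle+\tfrac L2\gamma^2\|w\|^2+\Delta.$$
Adding these gives $\langle\bar g,w\rangle\ge\frac12\|w\|^2-\Delta/\gamma$. By (6), $r^2\le2u/\mu$, so Young's inequality gives $\Delta/\gamma\le\mu u/32+B_\gamma D^2$.

Taking expectations in (10) now proves (12) with $\Gamma=\frac38\eta\|w\|^2$. This settles (i). It also settles (ii) and (iii) whenever $\|w\|^2\ge\mu u/2$. For differentiable $f$ that condition always holds, since $\|w\|^2=\|\nabla f(\hat x)\|^2\ge2\mu u$.

It remains to prove (iii) when $\|w\|^2<\mu u/2$. If $\ell\ge s$, then (11) provides an additional decrease of at least $\nu s^2/(2\gamma)\ge\mu\eta u/4$. If $\ell<s$, then the value of $\Gamma$ in (iii) is negative, and (i) applies. ■

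We will also use the following consequences of (6), (7) and Assumption 3:
$$\|\bar g\|^2\le M(u+D^2),\qquad\|\nabla F(X)\|_m^2\le2\sigma_*^2+M(u+D^2).\tag{13}$$

*Proof of Theorem 1:* Define
$$\gamma_t=\frac{(t/K)^{1/8}}{2L},\qquad\beta_t=\frac{4\alpha B_{\gamma_t}}\lambda,\qquad V_t=u_{\gamma_t}(\bar x(t))+\beta_tD_t^2.$$
The dependence of $\gamma_t$ on time will matter in Theorem 2. By (3), the quantities $c_t$, $\eta_t/\theta$, $\beta_t$ and $\eta_t/\gamma_t^2$ tend to zero as $K\to\infty$, uniformly in $t_0\le t\le K$.

We apply Lemma 3 with $\gamma=\gamma_{t+1}$ and $\xi=\bar x(t+1)-\bar x(t)$. Lemma 2 gives $u\le2V_t$. Testing the definition of $u_{\gamma_t}$ at the maximizer for $\gamma_{t+1}$ gives
$$0\le u-u_{\gamma_t}(\bar x(t))\le\frac{\gamma_{t+1}}2\Big(\frac{\gamma_{t+1}}{\gamma_t}-1\Big)\|w\|^2\le\frac{\eta_t}8\|w\|^2.\tag{14}$$

The vector $\chi_ig_i/\theta$ has conditional variance at most $(\sigma_g^2+\|\nabla f_i(x_i)\|^2)/\theta$. Put $q_t=\eta_t^2(\sigma_g^2+2\sigma_*^2)/\theta+c_t^2\sigma_c^2$. Independence and (13) yield
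$$E_t\|\xi\|^2\le\frac{q_t}m+M\frac{\eta_t^2}\theta(u+D_t^2).\tag{15}$$
The consensus step contracts $D_t$ by the factor $1-\lambda c_t$. Using $((1-h)x+y)^2\le(1-h)x^2+y^2/h$ with $h=\lambda c_t$, we get
$$E_tD_{t+1}^2\le(1-\lambda c_t)D_t^2+\frac{2\eta_t\alpha\sigma_*^2}\lambda+q_t+M\eta_t\Big(\alpha+\frac{\eta_t}\theta\Big)(u+D_t^2).\tag{16}$$

Add $\beta_{t+1}$ times (16) to (12), and insert (14) and (15). We have $\beta_{t+1}\le\beta_t$ and $\beta_{t+1}\lambda c_t=4\eta_tB_{\gamma_{t+1}}$, where $B_{\gamma_{t+1}}$ is bounded away from zero. The terms containing $M$ sum to $o(\eta_t)(u+D_t^2)$. For large $K$, the terms that do not depend on the state sum to at most
$$\frac{2Lq_t}m+\frac{8\eta_tB_{\gamma_{t+1}}\alpha^2\sigma_*^2}{\lambda^2}\le\frac{CQK}{t^2}.$$
Since $\mu\eta_t=16/t$, it follows that
$$E_tV_{t+1}\le V_t+\frac ut-\frac2t\beta_tD_t^2-\Gamma+\frac{CQK}{t^2}.\tag{17}$$

Differentiability has not been used so far. It now allows $\Gamma=3u/t$, and so
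$$E_tV_{t+1}\le\Big(1-\frac2t\Big)V_t+\frac{CQK}{t^2}.\tag{18}$$
Multiply by $t(t-1)$ and telescope. Since $V_{t_0}\le2(f(0)-f^*)$ and $(t_0/K)^2=o(Q)$, we obtain $E[V_t]\le CQ$ for $K/2\le t\le K$.

It remains to bound $D_K$. Let $A$ be any event, determined by time $\lceil K/2\rceil$, such that $E[V_t1_A]=O(K^{-1/2})$ on $[K/2,K]$. On this interval $c_t=\Theta(K^{-3/4})$ and $q_t=O(K^{-3/2})$. By (16), $y_t=E[D_t^21_A]$ satisfies
$$y_{t+1}\le\Big(1-\frac{\lambda c_t}2\Big)y_t+\frac{\lambda c_t}2\Big(\frac{4\alpha^2\sigma_*^2}{\lambda^2}+O(K^{-3/4})\Big).$$
The initial value is $O(K^{-1/4})$, because $\beta_tD_t^2\le V_t$, and the sum of the $c_t$ over the interval is at least $K^{1/4}/M$. Hence
$$E[D_K^21_A]\le4\alpha^2\sigma_*^2/\lambda^2+O(K^{-3/4}).\tag{19}$$
Taking $A$ to be the sure event and using (4) completes the proof. ■

Choosing $a$ to balance the two terms of (5) that contain $\alpha$ makes their sum $2\kappa^{5/2}\sigma_c\sigma_*/(\lambda\sqrt K)$. Choosing $\theta=bK^{-1/2}$ so that the remaining term has the same value gives the following.

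*Corollary 1:* In the setting of Theorem 1 and for sufficiently small $\epsilon$, the bound $E[\mathcal E]\le\epsilon$ is attained with
$$K=O\Big(\frac{\kappa^5\sigma_c^2\sigma_*^2}{\lambda^2\epsilon^2}\Big),\qquad\theta K=O\Big(\frac{\kappa(\sigma_g^2+\sigma_*^2)}{\mu m\epsilon}\Big).$$

We now drop differentiability. The algorithm and its parameters are unchanged, and the nodes need not know the noise covariance.

*Theorem 2:* Let Assumptions 1–6 hold. For every $\delta\in(0,1)$ there is a constant $M_\delta$ such that, for sufficiently large $K$, Algorithm 1 with (3) satisfies
$$P\big(\mathcal E\le M_\delta K^{-1/2}\big)\ge1-\delta.$$
With $\theta=bK^{-1/2}$, accuracy $\epsilon$ therefore takes $O(1/\epsilon^2)$ rounds and an expected $O(1/\epsilon)$ gradient computations.

*Proof:* Put
$$U_t=\frac{\nu tc_t^2}{32\gamma_t},$$
which is a constant multiple of $K^{-1/2}(K/t)^{9/8}$. If $V_t\le U_t$, then $\mu\eta_tu\le32V_t/t\le2\nu c_t^2/\gamma_{t+1}$. Lemma 3(iii) therefore applies with $T=1$ and $s=c_t$. Its extra term $(d+1)^2\eta_tc_t^2/\gamma_{t+1}^2$ is $o(c_t^2)=o(QK/t^2)$. By (17), inequality (18) thus holds whenever $V_t\le U_t$.

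Let $\tau$ be the first time at which $V_t>U_t$. Since $U_{t+1}/U_t\ge1-2/t$, the expectation of $V_{t\wedge\tau}/U_{t\wedge\tau}$ grows by at most $CQK/(t^2U_{t+1})$ in step $t$. This ratio exceeds 1 once $\tau$ has occurred. For $t_1=\lceil\rho K\rceil$ with fixed $\rho\in(0,1/4)$, we conclude that
$$P(\tau\le t_1)\le\frac{V_{t_0}}{U_{t_0}}+\sum_{t<t_1}\frac Mt\Big(\frac tK\Big)^{1/8}\le MK^{-1/16}\log^{9/8}K+M\rho^{1/8}.\tag{20}$$
Fix $\rho$ so that this is below $\delta/2$ for large $K$, and let $A=\{\tau>t_1\}$.

On $A$ we have $V_{t_1}\le U_{t_1}\le M\rho^{-9/8}K^{-1/2}$. After time $t_1$ we use (17) with $\Gamma=0$, which gives
$$E_tV_{t+1}\le(1+2/t)V_t+CQK/t^2.$$
The product of the factors $1+2/t$ over $t_1\le t<K$ is at most $\rho^{-2}$. Hence $E[V_t1_A]=O(K^{-1/2})$ on $[t_1,K]$. By (19) and (4), $E[\mathcal E1_A]=O(K^{-1/2})$, and Markov's inequality finishes the proof. ■

The same one-step inequality also yields a lower communication cost.

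*Theorem 3:* Let Assumptions 1–5 hold and let $\epsilon$ be sufficiently small. Algorithm 2 uses $O(1/\epsilon)$ gradients per node and $O(\epsilon^{-1}\log^{10}(1/\epsilon))$ rounds. If $f$ is differentiable, then $E[\mathcal E]\le M\epsilon$. If instead Assumption 6 holds, then for every $z>0$,
$$P(\mathcal E>z\epsilon)\le\frac Mz+\frac M{\log(1/\epsilon)}.$$

*Proof:* The counts follow from $J\le M\Lambda/\eta$ and $\sum_{k<J}1/\epsilon_k\le M/(\eta\epsilon)$.

Take $\gamma=\Lambda^{-2}$, so that $\eta=\gamma^2$ and $\beta:=4\eta B_\gamma$ is a constant. Let $V_k=u_\gamma(\bar x)+\beta D^2$ at the start of phase $k$. By (4), $\mathcal E\le MV_J$.

The displacement $\xi$ of the average during phase $k$ has mean $-\eta\bar g$. Its link-noise part has $s^2=\Lambda^2/(\lambda^2T_k)$, so $\eta\epsilon_k/2\le s^2\le M\eta\epsilon_k$. The consensus rounds contract earlier disagreement by a factor of at most $e^{-\Lambda}=\epsilon$. Using (13) and $\epsilon^2\le\eta\epsilon_k$, we obtain
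$$E_k\|\xi\|^2\le M\eta^2(u+D_k^2)+M\eta\epsilon_k,\qquad E_kD_{k+1}^2\le M\epsilon^2(u+D_k^2)+M\eta\epsilon_k.$$
Lemma 3 then gives
$$E_kV_{k+1}\le(1-\mu\eta/8)V_k+M\eta\epsilon_k.\tag{21}$$
For differentiable $f$, this always holds, and induction gives $E[V_k]\le M\epsilon_k$.

Under Assumption 6, Lemma 3(iii) gives (21) whenever $V_k\le U_k:=\nu\epsilon_k/(\mu\gamma)$. Let $\tau$ be the first index at which this condition fails. The same induction gives $E[V_J1_{\{\tau\ge J\}}]\le M\epsilon$. The stopping argument used for (20) gives
$$P(\tau<J)\le M\gamma+MJ\eta\gamma\le M/\Lambda.$$
Markov's inequality completes the proof. ■

*Remark 1:* If the $\nabla f_i$ are $L$-Lipschitz, then (8) holds with $\Delta=2LD^2$. The factor $m$ can then be deleted from $B_\gamma$ and from the last term of (5). This gives error $O(1/\sqrt{mK})$, the rate of [1] without its logarithm.

*Remark 2:* Theorem 1 does not depend on the dimension. For non-differentiable $f$, our bounds hold in probability, and their constants depend on $d$ and on the noise distribution through $\nu$. We claim no speedup in $m$ in that case.

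## IV. Analytical Examples

In place of simulations, we solve two examples that show the limits of the results. The first shows that the factor $m^{-1/2}$ in Remark 1 requires more than Assumption 1. It covers both (3) and the constant step sizes of [1].

*Proposition 1:* For each $m\ge2$ there are two quadratic problems satisfying Assumptions 1–6, with $L=\lambda=\sigma_*=\sigma_c=1$, $\mu=1/2$ and $\sigma_g=0$, that have the following property. For all $K\ge K_0(m)$, all $\theta$, and all positive step sizes with a constant ratio $\alpha=\eta_t/c_t$, at most $K$ steps of (2) leave $E[\mathcal E]\ge1/(16\sqrt K)$ on one of the two problems.

*Proof:* Take $d=1$ and $W=\mathbf 1\mathbf 1^T/m$. In each round, let all links into a node carry the same standard Gaussian noise, independently across nodes and rounds. Put $k=\sqrt{m-1}/2$, $v_1=-\sqrt{m-1}$, and $v_i=1/\sqrt{m-1}$ for $i\ge2$. Define
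$$f_i(x)=\tfrac12h_i(x-1)^2\pm v_i(x-1),\qquad h_i=\tfrac12+kv_i\le1.$$
Then $f(x)=(x-1)^2/4$.

The vectors $\mathbf 1$ and $v$ are orthonormal for $\|\cdot\|_m$. They span an invariant subspace of the symmetric matrix $\operatorname{diag}(h)+(I-W)/\alpha$, which acts there as
$$\begin{bmatrix}1/2&k\\k&1/2+g\end{bmatrix},\qquad g=\frac1\alpha-\frac{m-2}2.$$
Define $\varphi\in(0,\pi/2)$ by $2k\cot2\varphi=g$. Then $\mathbf 1\cos\varphi-v\sin\varphi$ is a unit eigenvector with eigenvalue $\zeta=1/2-k\tan\varphi$.

Let $y_t$ be the component of $(x_i(t)-1)_i$ along this eigenvector. It starts at $-\cos\varphi$ and obeys
$$y_{t+1}=(1-\zeta\eta_t)y_t\pm\eta_t\sin\varphi+\omega_t,$$
where the $\omega_t$ are martingale differences with variance at least $c_t^2/(4m)$.

Put $G=\sum_t\eta_t\prod_{j>t}(1-\zeta\eta_j)$, so that $\prod_t(1-\zeta\eta_t)=1-\zeta G$. Average over the two signs, and apply the Cauchy–Schwarz inequality to the variance. For one of the signs, this gives
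$$4E[\mathcal E]\ge E[y_K^2]\ge(1-\zeta G)^2\cos^2\varphi+G^2\sin^2\varphi+\frac{G^2}{4m\alpha^2K}.\tag{22}$$

If $\alpha>1/m$, then $\varphi$ lies in a compact subinterval of $(0,\pi/2)$ that depends only on $m$. The first two terms of (22) then have a positive lower bound that depends only on $m$.

If $\alpha\le1/m$, then $m/2\le g\le1/\alpha$, so $2k\alpha\le\tan2\varphi\le1$. It follows that $\cos^2\varphi\ge4/5$ and $\sin^2\varphi\ge m\alpha^2/16$. Also $k\tan\varphi\le k^2/g\le1/2$, so $0\le\zeta\le1/2$. For $G\le1$, the first term of (22) is at least $1/5$. For $G>1$, the other two terms sum to at least
$$\frac{m\alpha^2}{16}+\frac1{4m\alpha^2K}\ge\frac1{4\sqrt K}.$$
The claim follows in every case for large $K$. ■

The second example shows that Assumption 6 cannot be dropped from Theorem 2.

*Proposition 2:* Let $m=2$, $W=\mathbf 1\mathbf 1^T/2$, and
$$f_{1,2}(x)=\tfrac12(|x|-1)^2\mp2x,\qquad\nabla f_{1,2}(x)=x-\operatorname{sgn}(x)\mp2,$$
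with $\operatorname{sgn}(0)=1$. Assumptions 1–4 hold with $L=\mu=1$. Run Algorithm 1 with exact gradients, noiseless links, $\theta=1$, and any positive steps that have a constant ratio and satisfy $\eta_t+c_t\le1$. Then $\mathcal E\ge1/3$ at every iteration.

*Proof:* Initially $\mathcal E=1/2$. Let $\eta$ be the first step size and let $y=(x_1-x_2)/2$. After one iteration, $\bar x=\eta$ and $y=2\eta$. As long as $x_1>0>x_2$, the update is
$$\bar x^+=(1-\eta_t)\bar x,\qquad y^+=(1-\eta_t-c_t)y+3\eta_t.$$
Thus $y^+$ is a convex combination of $y$ and the constant $3\eta_t/(\eta_t+c_t)\ge3\eta$. By induction, $y\ge2\eta$ and $0\le\bar x\le\eta$, so the signs of $x_1$ and $x_2$ never change. Since $(|x_1|+|x_2|)/2=y$, Jensen's inequality gives $\mathcal E\ge\frac12(y-1)^2+y^2\ge\frac13$. ■

Here the two nodes straddle the kink at the local maximum $x=0$, and their gradients cancel. Centralized gradient descent with step size 1 solves the problem in one step. The noiseless network never solves it, whereas with Gaussian link noise of any positive variance, Theorem 2 gives error $O(K^{-1/2})$ in probability.

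## V. Conclusion and Future Work

The quadratic upper bound that suffices for centralized SGD on PL functions also suffices over noisy links, provided that the objective is differentiable or the noise is non-degenerate. In both cases, $O(1/\epsilon)$ gradient computations and $\tilde O(1/\epsilon)$ rounds are enough. For differentiable objectives and a fixed step-size ratio, giving up Lipschitz gradients costs a factor of order $m$ in rounds and leaves the order of the gradient count unchanged.

For objectives with kinks, we do not know whether the rate holds in expectation, or whether the randomness of skipping can replace Assumption 6. We have also not optimized the powers of $\kappa$ and $\log(1/\epsilon)$ in the round counts.
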